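\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\allowdisplaybreaks

\begin{document}

\title{Scheduling a Team of Human Channels\\ in Real Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $M$ human operators who share a stream of tasks in slotted time. Tasks are divisible, must be served in the slot in which they arrive, and may be restricted to qualified operators. Each operator has a \emph{utilization ratio}, with an individual time constant, that should stay in a band $[\ell,h]$. We ask what a dispatcher who does not see the future can guarantee on the workloads that a clairvoyant can serve within the bands. We show that, for every team, a memoryless dispatcher serves all such workloads, of any length, in bands that are wider by a factor of $2M-1$. This factor is exactly the worst case over teams. For \emph{ordered} teams, which include all teams with a common band, the guarantee improves to $[\ell^M/h^{M-1},\,1-(1-h)^M/(1-\ell)^{M-1}]$. Over this class, neither end can be improved for one operator while the factors of the others remain bounded. In the limit of narrow bands and short slots, every team needs a factor of at least $M$, and for equal time constants we find the exact factor of each operator. In contrast, giving each task to the least utilized qualified operator can cost a factor above $2^{M-2}$.
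\end{abstract}

\section{Introduction}
We consider assigning tasks, as they arrive, to a team of human operators. By the Yerkes-Dodson law \cite{yd}, an operator works well only at an intermediate level of workload. This level is commonly measured by the \emph{utilization ratio}, an exponentially weighted average of past work \cite{sf,ssb}. Bastopcu and Ulukus \cite{bu} confine this ratio to a band, and describe the optimal schedule of a single operator whose tasks are known in advance. In a team with unknown future tasks, a new difficulty appears. A workload may have a schedule that keeps everybody in band, but the right person for the present task depends on tasks that have not yet arrived. It is not clear a priori that the effects of wrong choices stay bounded, since the workload may leave no spare effort with which to correct them.

The same question arises whenever several use-dependent resources share a load. The dynamics of the utilization ratio also govern transmitters that heat up \cite{oug} and thermostatically controlled loads \cite{hao}. For storage fleets that only discharge, knowledge of the future is not needed \cite{evans}. It is needed with partial availability \cite{angeli}, or when energy flows in both directions \cite{madj}. Reference \cite{li} calls the resulting extra procurement cost the \emph{price of causality}, bounds it by linear programming, and computes it in special cases. Here, the team and its rate of work are fixed, and only the bands may be widened.

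Apart from \cite{bu}, the closest works are in adversarial load balancing. In \cite{abbs,akk}, local balancing is shown to keep queues bounded even when the traffic saturates the network, and \cite{abbs} also gives a lower bound for all online algorithms. Those queues are unweighted and do not leak. Our operators differ in how much work they can store and in how fast they forget it, and we will see that balancing is then exponentially worse than the optimum. Bounds linear in the number of participants also appear in the carpool problem \cite{ajtai} and in the variable-processor cup game \cite{kw}. There, the reference schedule is visible and the difficulty is that service is indivisible. In our problem, the reference schedule is hidden.

In this paper, we determine the worst-case cost of not knowing the future. For every team of $M$ operators, one dispatcher stays within $M-1$ band widths of \emph{all} clairvoyant schedules at once, and the resulting factor $2M-1$ is optimal (Theorems~\ref{thm:ach} and~\ref{thm:conv}). For ordered teams, defined in Section~\ref{sec:model}, the worst case is exact at every band width and has a simple meaning. The highest utilization is the one reached by $M$ longest permitted work periods in a row, and the lowest is the one reached by $M$ longest permitted rests in a row. Linear growth in $M$ is unavoidable for every team once the bands are narrow and the slots are short (Theorem~\ref{thm:every}). For suitable teams, it persists when everybody is qualified for every task and has the same band (Theorem~\ref{thm:plain}). The dispatcher maintains a two-sided inequality for each group of operators. These inequalities are chosen to remain submodular after the worst case is taken over all the states that a clairvoyant might occupy.

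\section{System Model and the Problem}\label{sec:model}
Let $V=\{1,\dots,M\}$, with $M\ge2$. As in \cite{bu}, the utilization ratio of operator $i$ obeys $\dot x_i=\alpha_i(b_i-x_i)$, where $\alpha_i>0$. Time is divided into slots of length $\tau$, and the load $b_i\in[0,1]$ is constant in each slot. With $\beta_i=e^{-\alpha_i\tau}$,
\begin{align}
x_i[n]=\beta_ix_i[n-1]+(1-\beta_i)b_i[n]. \label{eq:dyn}
\end{align}
Operator $i$ has a band $[\ell_i,h_i]$, with $0<\ell_i<h_i<1$, which contains the known initial value $x_i[0]$. We define
\begin{align}
w_i=h_i-\ell_i,\qquad p_i=\frac{\ell_i}{h_i},\qquad q_i=\frac{1-h_i}{1-\ell_i}.
\end{align}

Each slot brings finitely many tasks. A task has a size, which is its processing time in slots, and a set of qualified operators among whom it may be divided. It is \emph{private} if only one operator is qualified. We denote by $Q[n]\subseteq[0,1]^M$ the set of load vectors that serve all the tasks of slot $n$ in full. A \emph{workload} is a finite sequence $Q[1],Q[2],\dots$. A \emph{clairvoyant schedule} is a choice of $b^*[n]\in Q[n]$ whose utilization ratios $x_i^*[n]$ all stay in their bands. A workload is \emph{admissible} if it has such a schedule.

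A \emph{dispatcher} chooses $b[n]\in Q[n]$ as a function of $Q[1],\dots,Q[n]$. It is \emph{memoryless} if it uses only $x[n-1]$ and $Q[n]$. Every task receives its full processing time, so a utility that depends only on processing times, as in \cite{bu}, equals that of the clairvoyant. The \emph{range} of operator $i$ is the smallest closed interval that contains $x_i[n]$ for all $n\ge0$ and all admissible workloads. Its \emph{stretch} is the length of the range divided by $w_i$. Our problem is to find the smallest ranges that a dispatcher can guarantee, and in particular
\begin{align}
\sigma_M=\sup_{\text{teams},\ \tau}\ \ \inf_{\text{dispatchers}}\ \ \max_i\ \text{stretch of } i. \label{eq:problem}
\end{align}
Randomization does not help, since $Q[n]$ is convex and (\ref{eq:dyn}) is linear, so $b[n]$ can be replaced by its mean.

It is convenient to measure utilization in units of work. Let $T_i=1/(1-\beta_i)$ and $e_i=T_ix_i$. Then
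\begin{align}
e[n]=\beta e[n-1]+b[n], \label{eq:e}
\end{align}
where $\beta$ acts coordinatewise. The bands become a box $\mathcal B=\prod_i[L_i,H_i]$. We call $W_i=H_i-L_i=T_iw_i$ the \emph{endurance} of operator $i$. We number the operators so that $\beta_1\ge\dots\ge\beta_M$. The team is \emph{ordered} if, for some such numbering, $W_i$, $p_i$ and $q_i$ are also nonincreasing in $i$. Every team with a common band is ordered, whatever its time constants.

We use two known facts on generalized polymatroids \cite{ft,frank}. Write $y(A)=\sum_{i\in A}y_i$. Let $f$ and $g$ be set functions that vanish at $\emptyset$, with values in $\mathbb R\cup\{-\infty\}$ and $\mathbb R\cup\{+\infty\}$, respectively. The pair $(f,g)$ is \emph{paramodular} if $f$ is supermodular, $g$ is submodular, and for all $A,A'\subseteq V$,
\begin{align}
g(A')-f(A)\ge g(A'\setminus A)-f(A\setminus A'). \label{eq:cross}
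\end{align}
Let $Q(f,g)=\{b: f(A)\le b(A)\le g(A)\text{ for all }A\}$.
\begin{itemize}
\item[(P1)] Let $f_0(A)$ and $g_0(A)$ be the minimum and the maximum of $b(A)$ over a nonempty $Q[n]$. Since $Q[n]$ is a sum of scaled coordinate simplices intersected with a box, $(f_0,g_0)$ is paramodular and $Q[n]=Q(f_0,g_0)$. If all tasks have size $1$, then $f_0$ and $g_0$ are integer valued, and each integer point of $Q[n]$ is realized without dividing any task.
\item[(P2)] For paramodular pairs, $Q(f,g)\cap Q(f_0,g_0)$ is nonempty if and only if $f\le g_0$ and $f_0\le g$. If the four functions are integer valued, a nonempty intersection contains an integer point.
\end{itemize}

\section{Structure of the Optimal Dispatcher}
In this section, we construct relations between the state of the dispatcher and that of an unseen clairvoyant that can be maintained forever. Following the set of states that are consistent with the observations is a classical idea \cite{br}. The point here is to satisfy all of these states with a single action.

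Let $G(A;v)$ and $\bar G(A;v)$ be defined for $A\subseteq V$ and $v\in\mathcal B$, continuous in $v$, and zero for $A=\emptyset$. We write $y\sim v$ if
\begin{align}
G(A;v)\le y(A)\le\bar G(A;v)\quad\text{for all }A\subseteq V.
\end{align}
One of the two functions may be absent, that is, equal to $-\infty$ or $+\infty$, respectively, on nonempty sets. We call the pair a \emph{guard} if the following hold for all $v,v'\in\mathcal B$ and $A,A'\subseteq V$.
\begin{itemize}
\item[(G1)] We have $v\sim v$. If $y\sim v$, $d\in[0,1]^M$ and $\beta v+d\in\mathcal B$, then $\beta y+d\sim\beta v+d$.
\item[(G2)] Possibly after exchanging $v$ and $v'$ on the right side,
\begin{align*}
&G(A;v)+G(A';v')\\
&\qquad\le G(A\cup A';v)+G(A\cap A';v').
\end{align*}
The same holds for $-\bar G$.
\item[(G3)] If both functions are present, $i\in A\cap A'$, and $A$ and $A'$ are not both equal to $V$, then
\begin{align*}
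&G(A;v)-G(A-i;v)\\
&\qquad\le\bar G(A';v')-\bar G(A'-i;v').
\end{align*}
\end{itemize}
Property (G1) says that copying a clairvoyant is safe. The first lemma shows that, given (G2) and (G3), the dispatcher does not need to know which clairvoyant to copy.

\begin{lemma}\label{lem:select}
For every guard, there is a memoryless dispatcher such that $e[n]\sim e^*[n]$ for every admissible workload, every clairvoyant schedule for it, and every $n$.
\end{lemma}

\begin{Proof}
The claim holds at $n=0$ by (G1). Assume that it holds at $n-1$, and let $y=e[n-1]$. The set
\begin{align}
X=\mathcal B\cap\{\beta v+d:\ v\in\mathcal B,\ y\sim v,\ d\in Q[n]\}
\end{align}
is compact, depends only on $y$ and $Q[n]$, and contains $e^*[n]$ for every clairvoyant schedule. Define
\begin{align}
f(A)&=\max_{v\in X}G(A;v)-(\beta y)(A),\\
g(A)&=\min_{v\in X}\bar G(A;v)-(\beta y)(A).
\end{align}
Any $b\in Q(f,g)\cap Q[n]$ gives $\beta y+b\sim v$ for all $v\in X$. Thus, it suffices to verify the conditions in (P2).

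For a point $\beta v+d$ of $X$, (G1) gives
\begin{align*}
G(A;\beta v+d)\le(\beta y)(A)+d(A)\le\bar G(A;\beta v+d).
\end{align*}
Since $f_0(A)\le d(A)\le g_0(A)$, we obtain $f\le g_0$ and $f_0\le g$.

Applying (G2) to the maximizers for $A$ and $A'$ shows that $f$ is supermodular. In the same way, $g$ is submodular. It remains to prove (\ref{eq:cross}), which is trivial if one function is absent. For $A=A'=V$, it follows from $g(V)\ge f_0(V)=g_0(V)\ge f(V)$. Otherwise, let $v$ attain $f(A)$, let $v'$ attain $g(A')$, and let $I=A\cap A'$. Removing the elements of $I$ one at a time from both sets and using (G3), we get
\begin{align*}
&f(A)-f(A\setminus I)+(\beta y)(I)\\
&\quad\le G(A;v)-G(A\setminus I;v)\\
&\quad\le\bar G(A';v')-\bar G(A'\setminus I;v')\\
&\quad\le g(A')-g(A'\setminus I)+(\beta y)(I),
\end{align*}
which is (\ref{eq:cross}).
\end{Proof}

A pointwise minimum of submodular functions is usually not submodular, so (G2) requires some surplus in the submodular inequality. The next lemma shows that one term for each pair of operators provides enough.

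\begin{lemma}\label{lem:add}
For every team, $G=v(A)-F(A)$ and $\bar G=v(A)+F(A)$ form a guard, where
\begin{align}
F(A)=(M-1)W(A)-\sum_{i,j\in A,\ i<j}\min(W_i,W_j). \label{eq:F}
\end{align}
If all $\beta_i$ are equal, then $\bar G=v(A)+F_0(A)$ alone is also a guard, where
\begin{align}
F_0(A)=\frac12\sum_{i\in A,\ j\notin A}\min(W_i,W_j).
\end{align}
\end{lemma}

\begin{Proof}
For $i\in A$, we have
\begin{align}
F(A)-F(A-i)\ge(M-|A|)W_i\ge0. \label{eq:marg}
\end{align}
Let $z=y-v$ satisfy $|z(A)|\le F(A)$ for all $A$, and let $A^+=\{i\in A:z_i>0\}$. Then $(\beta z)(A)\le z(A^+)\le F(A^+)\le F(A)$. The same applies to $-z$, which proves (G1). By (\ref{eq:marg}), the right side of (G3) exceeds the left side by at least $W_i-|v_i-v_i'|\ge0$.

For (G2), let $P=A\setminus A'$ and $P'=A'\setminus A$. Then
\begin{align}
&F(A)+F(A')-F(A\cup A')-F(A\cap A')\nonumber\\
&\ =\sum_{i\in P,\,j\in P'}\min(W_i,W_j)\ge\min\{W(P),W(P')\}. \label{eq:surplus}
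\end{align}
To see the inequality, keep only the terms that involve an operator of largest endurance in $P\cup P'$. On the other hand, $v(A)+v'(A')$ differs from $v(A\cup A')+v'(A\cap A')$ by at most $W(P')$, and from $v'(A\cup A')+v(A\cap A')$ by at most $W(P)$. The smaller of these is covered by (\ref{eq:surplus}), which proves (G2).

Finally, $F_0-F$ is additive, so $F_0$ also satisfies (\ref{eq:surplus}). When $\beta$ is a scalar, (G1) for $F_0$ follows from $F_0\ge0$.
\end{Proof}

Lemma~\ref{lem:add} ignores the fact that a more utilized operator sheds utilization faster. The following guard takes this into account. For $i\in A$, let $r_A(i)=|A\cap\{1,\dots,i\}|$ be the rank of $i$ in $A$, counted from the slowest operator.

\begin{lemma}\label{lem:mult}
For every team, each of the functions
\begin{align}
G(A;v)&=\sum_{i\in A}p_i^{M-r_A(i)}v_i,\\
\bar G(A;v)&=T(A)-\sum_{i\in A}q_i^{M-r_A(i)}(T_i-v_i)
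\end{align}
is a guard by itself. For an ordered team, the two together form a guard.
\end{lemma}

\begin{Proof}
The vector $T-e$ obeys (\ref{eq:e}) with input $1-b$, and this exchange of work and rest turns $p_i$ into $q_i$. Thus, it is enough to prove (G1) and (G2) for $G$. Write $c_i(r)=p_i^{M-r}$, which increases with $r$ and is at most $1$. In particular, $v\sim v$.

Let $y\sim v$, and let $A_k=A\cap\{1,\dots,k\}$. Ranks in $A_k$ agree with ranks in $A$. With $\beta_{M+1}=0$, summation by parts gives
\begin{align*}
&\sum_{i\in A}\beta_i\big(y_i-c_i(r_A(i))v_i\big)\\
&\quad=\sum_{k=1}^M(\beta_k-\beta_{k+1})\big(y(A_k)-G(A_k;v)\big)\ge0.
\end{align*}
Adding $\sum_{i\in A}(1-c_i(r_A(i)))d_i\ge0$ proves (G1).

For (G2), we may assume that $A\ne A'$ and, by symmetry, that the smallest index in the symmetric difference belongs to $A$. Fix $i$. Let $r$, $a$ and $a'$ count the indices up to $i$ in $A\cap A'$, $A\setminus A'$ and $A'\setminus A$, respectively. Then $a'\ge1$ implies $a\ge1$, and therefore $p_i^av_i'\le p_iH_i=L_i\le v_i$. We compare the terms of operator $i$ on the two sides of (G2). If $i\in A\setminus A'$, its rank does not decrease. If $i\in A'\setminus A$, then
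\begin{align*}
c_i(r+a')v_i'=c_i(r+a+a')p_i^av_i'\le c_i(r+a+a')v_i.
\end{align*}
If $i\in A\cap A'$, we need
\begin{align*}
[c_i(r+a')-c_i(r)]v_i'\le[c_i(r+a+a')-c_i(r+a)]v_i.
\end{align*}
Both sides vanish if $a'=0$. Otherwise, the inequality holds because the left bracket is $p_i^a$ times the right bracket.

Now let the team be ordered. Deleting $i$ from $A$ lowers by one the rank $r$ of each $j\in A$ with $j>i$. This reduces the term of $j$ by
\begin{align*}
p_j^{M-r}(1-p_j)v_j&\le p_j^{M-r}W_j\le p_i^{M-r}W_i\\
&=[c_i(r)-c_i(r-1)]H_i.
\end{align*}
These ranks run from $r_A(i)+1$ to $|A|$, so the sum telescopes, and $G(A;v)-G(A-i;v)\le p_i^{M-|A|}H_i$. This is at most $H_i$, and at most $L_i$ if $A\ne V$. By symmetry, $\bar G(A';v')-\bar G(A'-i;v')$ is at least $L_i$, and at least $H_i$ if $A'\ne V$. This proves (G3).
\end{Proof}

\section{The Optimal Guarantee}
For a band $[\ell,h]$ with ratios $p$ and $q$, define
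\begin{align}
\ell^{(M)}=hp^M,\qquad h^{(M)}=1-(1-\ell)q^M.
\end{align}
The longest work period that fits in the band multiplies $1-x$ by $q$, and the longest rest multiplies $x$ by $p$. Thus, $h^{(M)}$ is reached from $\ell$ by $M$ such work periods, and $\ell^{(M)}$ is reached from $h$ by $M$ such rests. We first collect the guarantees given by the guards.

\begin{theorem}\label{thm:ach}
For every team, each of the following is achieved by some memoryless dispatcher, for all admissible workloads, all clairvoyant schedules, and all $i$ and $n$.
\begin{itemize}
\item[(a)] $|x_i[n]-x_i^*[n]|\le(M-1)w_i$. If all tasks have size $1$, this holds without dividing any task, with $w_i+1-\beta_i$ in place of $w_i$.
\item[(b)] $x_i[n]\ge\ell_i^{(M)}$. Another dispatcher achieves $x_i[n]\le h_i^{(M)}$. If the team is ordered, one dispatcher achieves both.
\item[(c)] If all $\alpha_i$ are equal, $|x_i[n]-x_i^*[n]|\le\frac12\sum_{j\ne i}\min(w_i,w_j)$.
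\end{itemize}
\end{theorem}

\begin{Proof}
Apply Lemma~\ref{lem:select} to the guards of Lemmas~\ref{lem:add} and~\ref{lem:mult}, and take $A=\{i\}$. For the lower side of (c), take $A=V-i$, and note that $e(V)=e^*(V)$ when all $\beta_i$ are equal.

For undivided tasks, use $W_i+1$ in place of $W_i$ in (\ref{eq:F}). Then (G3) holds with slack at least $1$, and so does (G2) unless $A$ and $A'$ are nested. Hence, in the proof of Lemma~\ref{lem:select}, each inequality that defines paramodularity is an identity or has slack at least $1$, except for (\ref{eq:cross}) with $A=A'=V$. Each has two terms on a side, so it remains true for $\lceil f\rceil$ and $\lfloor g\rfloor$. Since $f_0$ and $g_0$ are integer valued, we also have $\lceil f\rceil\le g_0$ and $f_0\le\lfloor g\rfloor$, which settles the remaining case of (\ref{eq:cross}). Now (P2) gives an integer load vector, and (P1) realizes it.
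\end{Proof}

In the converse proofs, we build the workload while observing the dispatcher. This is legitimate because the dispatcher is deterministic. We write $z=e-e^*$, so that
\begin{align}
z[n]=\beta z[n-1]+b[n]-b^*[n]. \label{eq:z}
\end{align}
The next theorem shows that both ends in part (b) are optimal, on one and the same team.

\begin{theorem}\label{thm:conv}
Fix $M$, an operator with rate $\alpha$ and band $[\ell,h]$, and $C,\gamma>0$. For every sufficiently small $\tau$, this operator and $M-1$ suitable identical colleagues form an ordered team with the following property. If a dispatcher keeps the stretch of every colleague at most $C$, then the range of this operator contains a point below $\ell^{(M)}+\gamma$ and a point above $h^{(M)}-\gamma$. Consequently,
\begin{align}
\sigma_M=2M-1.
\end{align}
\end{theorem}

\begin{Proof}
Let the given operator be operator $M$. Let $k$ and $k'$ be the largest integers with $\beta_M^k>q$ and $\beta_M^{k'}>p$. For small $\tau$, we have $1-(1-\ell)\beta_M^{kM}>h^{(M)}-\gamma/2$. Choose $\eta>0$ and an integer $R\ge k$ such that $\beta_M^R+M\eta<\gamma/2$, and such that $k$ slots of full work starting from $\ell+\beta_M^R$ end below $h$.

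Each colleague has endurance $W=\max(k,k',W_M)$ and $1-\beta_j=\varepsilon$, and starts at the center $1/2$ of a band of width $\varepsilon W$. The team is ordered when $\varepsilon$ is small.

The workload consists of rounds. Unless stated otherwise, each colleague has a private load of $1/2$. A round opens with $R$ slots in which operator $M$ has a private load of $\ell$. During these slots, private tasks also return the clairvoyant states of the colleagues to their centers. Phases $j=1,2,\dots$ of $k$ slots each follow. In a phase $j<M$, the only work for operators $j$ and $M$ is one task of size $1$ per slot, for which both are qualified. If the dispatcher gives colleague $j$ a total of at least $\eta$ in this phase, the round ends with type $J=j$. If phase $M$ is reached, operator $M$ has a private load of $1$ in it, and the round ends with type $J=M$.

In a round of type $J$, the clairvoyant gives operator $M$ the load $\ell$ before phase $J$ and the load $1$ in phase $J$. This keeps operator $M$ in band. Each $e_j^*$ with $j<M$ moves by at most $k/2$ from its center, and can be returned in $k$ slots. Thus, the workload is admissible.

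In a round of type $J<M$, the terms $b-b^*$ in (\ref{eq:z}) add at least $\eta$ to $z_J$, at least $-k$ to $z_j$ for $j<J$, and nothing to $z_j$ for $J<j<M$. With $\Lambda=1+2k/\eta$, they therefore add at least $\eta/2$ to $\Psi=\sum_{j<M}\Lambda^jz_j$. By assumption, $|z_j|\le(C+1)W$ for $j<M$. Hence, for small $\varepsilon$, the decay in (\ref{eq:z}) changes $\Psi$ by less than $\eta/4$ per round. Since $\Psi$ is bounded, a round of type $M$ must occur.

In that round, operator $M$ enters the phases with $x_M\ge\ell-\beta_M^R$, and then works for $kM$ slots with a total rest of less than $M\eta$. At the end,
\begin{align}
x_M\ge1-(1-\ell)\beta_M^{kM}-\beta_M^R-M\eta>h^{(M)}-\gamma. \label{eq:top}
\end{align}
Exchanging work and rest leaves the colleagues and the shared tasks unchanged. The same argument with $k'$ then gives the lower end.

Finally, $(h^{(M)}-\ell^{(M)})/(h-\ell)\to2M-1$ as the band shrinks to $1/2$. Taking $C=2M$ and $\gamma$ small compared with $h-\ell$ gives $\sigma_M\ge2M-1$. Theorem~\ref{thm:ach}(a) gives the reverse inequality.
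\end{Proof}

Theorem~\ref{thm:conv} uses specially chosen colleagues. The following result holds for all time constants and all proportions of the bands. Its proof is in the spirit of the zonotope bounds for balancing games \cite{barany}.

\begin{theorem}\label{thm:every}
Fix $\alpha_i>0$, $\omega_i>0$ and $m_i\in(0,1)$, and let $a_i=\omega_i/\alpha_i$. Let $\tau=\varepsilon$, and let operator $i$ start at the center $m_i$ of a band of width $\varepsilon\omega_i$. For any dispatchers whose stretches remain bounded along a sequence $\varepsilon\to0$, and for every $i$,
\begin{align}
\liminf\ (\text{stretch of }i)\ \ge\ \sum_{j=1}^M\min\Big(1,\frac{a_j}{a_i}\Big). \label{eq:every}
\end{align}
The right side equals $M$ for an operator with the smallest $a_i$. If all $\alpha_i$ are equal, one dispatcher attains (\ref{eq:every}) for all $i$.
\end{theorem}

\begin{Proof}
The last statement follows from Theorem~\ref{thm:ach}(c). For the bound, note that $W_i\ge a_i$ and $W_i\to a_i$. Let $c_{ij}=\min(a_i,a_j)$, and let $u_{ij}$ be the $i$th unit vector minus the $j$th. Fix an integer $k$ with $m_i\pm a_i/k\in(0,1)$ for all $i$.

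A \emph{probe} of a pair $i\ne j$ starts with the clairvoyant at the centers. For $k$ slots, operators $i$ and $j$ share a load of $m_i+m_j$, and every other operator $r$ has a private load of $m_r$. The clairvoyant uses $b^*=m\pm c_{ij}u_{ij}/(2k)$, with one sign throughout, and both signs keep it in the bands. Then $k$ slots of private tasks return it to the centers. The first $k$ slots do not depend on the sign. Hence, by (\ref{eq:z}), the two outcomes of a probe from $z$ are
\begin{align}
z+(t\pm c_{ij}/2)u_{ij}+O(\varepsilon), \label{eq:probe}
\end{align}
with the same $t\in[-k,k]$.

Let $Z_\varepsilon$ be the closed convex hull of all values of $z$ reached by finite sequences of probes. These sets are uniformly bounded. Pass to a subsequence that attains the $\liminf$ and along which $Z_\varepsilon$ converges, in the Hausdorff metric, to a compact convex set $Z$. Property (\ref{eq:probe}) passes to convex combinations and to limits. Thus, for each $z\in Z$ and each pair, there is a $t$ for which both points $z+(t\pm c_{ij}/2)u_{ij}$ lie in $Z$.

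Fix $i$ and consider the convex function
\begin{align}
\varphi(s)=\max_{z\in Z}\Big(sz_i+\sum_{j\ne i}jz_j\Big).
\end{align}
At $s=j\ne i$, the objective is constant along $u_{ij}$. It therefore has two maximizers whose $i$th coordinates differ by $c_{ij}$. Both coordinates are subgradients of $\varphi$ at $j$. Since subgradients are monotone in $s$, the coordinate $z_i$ varies over $Z$ by at least $\sum_{j\ne i}c_{ij}$. After any sequence of probes, $k$ further slots with a private load of $m_i\pm a_i/(2k)$ are admissible, and move $e_i$ by $\pm a_i/2+O(\varepsilon)$. Thus, $e_i$ varies by at least $\sum_j\min(a_i,a_j)-o(1)$. Dividing by $W_i$ gives (\ref{eq:every}).
\end{Proof}

It is natural to ask whether simple balancing does as well as Theorem~\ref{thm:ach}. We call a dispatcher \emph{least-utilized-first} if it acts as follows whenever a slot has only one task that is not private: among the qualified operators with room for the whole task, if any, it gives the task to one with the lowest utilization ratio. The next lemma shows that this rule can be exponentially worse.

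\begin{lemma}\label{lem:luf}
For every $M$, there is a team with a common band on which every least-utilized-first dispatcher has a stretch greater than $2^{M-2}$.
\end{lemma}

\begin{Proof}
Let $\zeta_i=z_i/W_i$. A \emph{move of gap $g$} on $(i,j)$ makes $\zeta_i-\zeta_j=g$, and preserves $W_i\zeta_i+W_j\zeta_j$ and the other coordinates. It is an orthogonal projection for the inner product with weights $W_i$. With two operators and $W_1=2W_2$, one move of gap $2^{M-2}$ leads from $\zeta=0$ to $\zeta_2>2^{M-3}$.

Suppose that finitely many moves of gap $2g$ achieve this strict inequality. Add an operator $r$, and replace each move on $(i,j)$ by the projection onto $\zeta_i-\zeta_r=\zeta_r-\zeta_j=g$. As $W_r\to0$, its effect on $(\zeta_i,\zeta_j)$ tends to that of the original move. For fixed $W_r$, it is the limit of alternating moves of gap $g$ on $(i,r)$ and $(r,j)$. Thus, for small $W_r$, finitely many moves of gap $g$ achieve the inequality. After adding $M-2$ operators, the gap is $1$. Reversing every pair gives $\zeta_2<-2^{M-3}$ instead.

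It remains to realize moves of gap $1$. Keep the $W_i$ fixed, start at the center $1/2$ of a common band $[\ell,h]$ of width $w$, and let $1-\beta_i=w/W_i$. Private tasks bring $x_i^*$ to $\ell$ and $x_j^*$ to $h$ in a bounded number of slots. Next, give these two operators private loads $\ell-s/2$ and $h-s/2$ and a shared task of size $s$ in each slot. The clairvoyant divides this task equally and does not move. Since $x_i-x_j=w(\zeta_i-\zeta_j-1)$, the dispatcher transfers $s/2$ between $z_i$ and $z_j$ in each slot, toward the gap $1$. After $O(1/s)$ slots, the move is complete up to $O(s)$, apart from the decay in (\ref{eq:z}). We take $s$ small, and then $w$ so small that the total decay is negligible. After returning the clairvoyant to the center, we have $x_2=1/2+w\zeta_2$. The two sequences of moves give the claim.
\end{Proof}

\section{Teams without Qualifications}
A workload is \emph{plain} if everybody is qualified for every task. A slot is then described by its total load $D\in[0,M]$. In this section, ranges and stretches are taken over plain admissible workloads only. We show that qualifications are not the cause of the loss. The recursion in part (b) resembles the anchor-set construction of \cite{kw}.

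\begin{theorem}\label{thm:plain}
(a) Each of the two conclusions of Theorem~\ref{thm:conv} on the range holds for plain workloads, with an ordered team that may depend on which end is considered, and whose colleagues need not be identical.

(b) For every $M$, $m\in(0,1)$ and $\gamma\in(0,1)$, there is a team with a common band centered at $m$ on which every dispatcher has a stretch greater than $M-\gamma$.
\end{theorem}

\begin{Proof}
(a) The map $D\mapsto M-D$ exchanges work and rest, so we treat only the upper end. Take $k$, $R$ and $\eta$ from the proof of Theorem~\ref{thm:conv}. Phase $1$ of a round has $R$ slots with $D=\ell$, followed by $k$ slots with $D=1$. Phase $j=2,\dots,M$ has $k$ slots with $D=j$. The \emph{shortfall} of a phase is the sum of $\min(D,1)-b_M$ over its slots. The round ends with type $J$ after the first phase $J<M$ whose shortfall is at least $\eta$, and has type $M$ if there is none. A round of type $M$ again gives (\ref{eq:top}).

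Let $\Lambda\ge2$ be an integer. We stop as soon as, for some $J$, there have been $\Lambda^{M-J}$ rounds of type $J$. This takes at most $n_0$ slots, where $n_0$ does not depend on the colleagues.

In a round of type $J$, the clairvoyant gives operator $M$ the load $1$ in the last $k$ slots and the load $\ell$ before them. It fills colleagues $1,2,\dots$ in this order with the remaining load. Colleague $j$ then works only if $J>j$, and for at most $kM$ slots per round. Its total work is at most $B_j=2kM\Lambda^{M-j-1}$.

Let all colleagues start at the center of the band $[\mu-\theta,\mu+\theta]$, and let $T_j=B_j/\theta$, so that $W_j=2B_j$. We choose $\mu\le1/(2n_0)$, and then $\theta$ so small that $\beta_j^{n_0}\ge1/2$ and the team is ordered. This is possible because $W_M\le k+1\le W_{M-1}$. A colleague who has done a total work of $S$ satisfies
\begin{align}
S/2-1\le e_j-T_j\mu\le S. \label{eq:res}
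\end{align}
Thus, the workload is admissible.

Suppose that we stop with $J<M$. In phase $J$, colleagues $1,\dots,J-1$ take at most $J-1$ per slot, so the dispatcher gives at least the shortfall to colleagues $J,\dots,M-1$. One of them, say $j$, does a total work of at least $\eta\Lambda^{M-J}/M\ge B_j\eta\Lambda/(2kM^2)$. For large $\Lambda$, (\ref{eq:res}) makes its stretch greater than $C$. Hence, a round of type $M$ occurs.

(b) Let every operator start at $m$. We will choose the endurances $W_i$ and a bound $n_0$ on the length of the workload, independently of the dispatcher. After that, we choose a small width $w\le1/(Mn_0)$ and set $1-\beta_i=w/W_i$. Assume for contradiction that all stretches are at most $M-\gamma$.

Let $Y_i[n]=\sum_{s\le n}(b_i[s]-m)$, and define $Y_i^*$ in the same way. By (\ref{eq:e}),
\begin{align}
e_i[n]-T_im=Y_i[n]-\sum_{s<n}(x_i[s]-m).
\end{align}
The last sum is at most $1$ in absolute value. Therefore, $Y_i$ stays in an interval of length $(M-\gamma)W_i+2$. Similarly, by induction on $n$, any schedule with $|Y_i^*|\le W_i/2-1$ stays in the bands.

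For $1\le j<M$, a \emph{$j$-routine} is a rule that extends the workload by at most $n_j$ slots, and then outputs an index $J\in\{1,\dots,j\}$ and a schedule $b^*$ for these slots, such that:
\begin{itemize}
\item[i)] under $b^*$, operators $1,\dots,J$ work in full in every slot;
\item[ii)] under the dispatcher, they rest for a total of at least $1$;
\item[iii)] for $i>j$, $Y_i^*$ starts and ends at $0$, and $|Y_i^*|\le W_i/2-1$.
\end{itemize}
We construct these routines for decreasing $j$, with $n_j$ independent of $W_1,\dots,W_j$.

For $j=M-1$, let $W_M=km+2$, where $k$ is so large that $M(km-1)>(M-\gamma)W_M+2$. First, the clairvoyant raises $Y_M^*$ to $km/2$ while all the others work in full. Next come phases of $k$ slots with $D=M-1,M-2,\dots,0$. We stop after the first phase in which the dispatcher gives operator $M$ a total work of at least $1$, and let $J$ be the value of $D$ in that phase. Such a phase exists, since otherwise $Y_M$ would fall by at least $M(km-1)$. Clearly, $J\ge1$ and ii) holds. In the phases with $D>J$, the clairvoyant gives $m$ to operator $M$, and fills operators $1,2,\dots$ with the remaining load $D-m>J$. In the last phase, it uses only operators $1,\dots,J$, so that $Y_M^*$ falls to $-km/2$. Finally, it returns $Y_M^*$ to $0$ while all the others work in full.

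Now repeat a $j$-routine until it outputs $J<j$. Whenever it outputs $J=j$, properties i)--iii) show that $\sum_{i>j}Y_i$ increases by at least $1$. This can happen at most $N_j=\sum_{i>j}(MW_i+2)$ times in a row. For $j\ge2$, once $J<j$ is obtained, the clairvoyant returns $Y_j^*$ to $0$, with load $1$ for $i<j$ and load $m$ for $i>j$. The whole procedure takes at most $n_{j-1}$ slots, for some $n_{j-1}$ independent of $W_1,\dots,W_j$. With $W_j=2n_{j-1}+2$, it is a $(j-1)$-routine.

For $j=1$, the output is always $J=1$, so $\lfloor N_1\rfloor+1$ repetitions give a contradiction. We let $n_0$ bound their length and set $W_1=2n_0+2$. The assumed bound on the stretches applies at every intermediate time, because each prefix of the workload is admissible: the clairvoyant can treat the current phase as the last one.
\end{Proof}

Three questions are not settled here. For teams with a common band, the worst-case stretch lies between $M$ and $2M-1$, but we do not determine it. For teams that are not ordered, we do not know whether the two bounds of Theorem~\ref{thm:ach}(b) can always be met together. Finally, the dispatcher of Lemma~\ref{lem:select} is specified by inequalities for all subsets of the team, and we have not studied its running time.

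\section{Numerical Results}
We close by evaluating the guarantees on three examples. In the first example, all operators have the band $[0.4,0.85]$ used in \cite{bu}, so that $p=8/17$ and $q=1/4$. For any time constants, Theorem~\ref{thm:ach}(b) keeps two operators in $[0.188,0.963]$ and three operators in $[0.088,0.991]$.

The second example reads the theorem as a planning rule. Suppose that $[0.4,0.85]$ must be respected in real time. For two operators, it is enough that the initial values and some clairvoyant schedule lie in $[0.55,0.74]$, since then $\ell^{(2)}=0.4088$ and $h^{(2)}=0.8498$. For three operators, the band $[0.585,0.70]$ is enough, since then $\ell^{(3)}=0.4086$ and $h^{(3)}=0.8432$.

In the third example, three operators have equal time constants and band widths $0.02$, $0.04$ and $0.08$. Theorem~\ref{thm:ach}(c) gives ranges of length at most $0.06$, $0.10$ and $0.14$, that is, stretches of at most $3$, $2.5$ and $1.75$. By Theorem~\ref{thm:every}, none of these three stretches can be reduced, with the others bounded, in the limit where the widths and the slot length shrink in proportion.

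\end{document}
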